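# Segmentation in the two-line fitting model: minimax rates and complex intersection points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair of lines can be fitted to $n$ noisy points with error of order $n^{-1/2}$, without a model for the distribution of the true points. We study the other half of the problem: estimating the share of each line and deciding which points belong to it.

For crossing lines, Gaussian errors of variance $\sigma^2$, and densities bounded by $L$, the minimax error for the share is asymptotically $2.9038\ldots\cdot L\sigma/\sqrt{\log n}$ at every angle. The minimax excess probability of a wrong label has the exact order $\log\log n/\log n$. Both are attained when the lines and the variance are unknown.

The general law is algebraic. Two disjoint compact semialgebraic sets admit segmentation at a polynomial rate if and only if their *complex* Zariski closures are disjoint. For disjoint curves whose closures meet in finitely many points, possibly imaginary, the rate for the share is $n^{-(\gamma+o(1))/\log\log n}$ with an explicit $\gamma$. Thus, among pairs of disjoint circles in the plane, only the concentric ones admit a polynomial rate.

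## 1 Introduction

### 1.1 Segmentation in the two-line model

Let $(\nu_i,\zeta_i)$ be i.i.d. pairs consisting of a label $\nu_i\in\{1,2\}$ and a true point $\zeta_i\in\mathbb R^d$. The data are
$$z_i=\zeta_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i\sim N(0,\mathbf I)$ are independent of each other and of these pairs. In the structural two-line model of Shklyar [14], $d=2$ and $\zeta_i$ lies on the line $\ell_{\nu_i}$.

Let $\varphi_\sigma$ be the density of the errors, and denote
$$G_j=\mathsf P(\nu_1=j,\ \zeta_1\in\cdot\,),\qquad G=G_1+G_2,\qquad p=\mathsf P(\nu_1=1),$$
$$f_j=G_j*\varphi_\sigma,\qquad f=f_1+f_2,\qquad D=f_1-f_2 .$$
The Bayes rule $\nu^*$ assigns label 1 where $D>0$. The error probability of another rule $\hat\nu:\mathbb R^d\to\{1,2\}$ exceeds the Bayes error by the *regret*
$$\operatorname{Reg}(\hat\nu)=\int_{\{\hat\nu\ne\nu^*\}}|D(x)|\,dx .$$
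For a class of pairs $(G_1,G_2)$, the minimax risks for the proportion, the component density, and the segmentation are
$$R_n^{\rm p}=\inf_{\hat p}\sup\mathsf E|\hat p-p|,\qquad R_n^{\rm d}=\inf_{\hat f_1}\sup\mathsf E\|\hat f_1-f_1\|_1,\qquad R_n^{\rm s}=\inf_{\hat\nu}\sup\mathsf E\operatorname{Reg}(\hat\nu).$$
Randomized procedures are allowed. Since $p=\int f_1$, we have $R_n^{\rm p}\le R_n^{\rm d}$.

*Remark 1.* A label for the sample point $z_i$ is the value at $z_i$ of a rule learned from the other points. Hence $R^{\rm s}_{n-1}$ is also the minimax excess fraction of mislabeled sample points.

In [14], the lines and $\sigma^2$ are estimated at the rate $n^{-1/2}$. Section 4.3 there notes that a wrong value of $p$ has no effect on the moment estimator of the lines. The reason is that moving a signed point mass at $\ell_1\cap\ell_2$ from $G_2$ to $G_1$ changes $p$ but not $f$. If atoms at the intersection are excluded, $p$ is identifiable, but an atom can still be imitated. We determine how closely. The imitation turns out to be possible even if the intersection point lies outside the supports or is not real.

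### 1.2 Model with two algebraic components

Let $G_j$ be concentrated on a nonempty compact semialgebraic set $K_j\subset\mathbb R^d$, such as a segment, an arc of a conic, or a sphere. Let $I_j$ be the ideal of complex polynomials that vanish on $K_j$. Its zero set $V_j\subset\mathbb C^d$ is the complex Zariski closure of $K_j$. Put
$$K=K_1\cup K_2,\qquad W=V_1\cap V_2 .$$
Table 1 summarizes the results for the proportion.

**Table 1.** Minimax error for $p$

| Position of the components | Risk | Theorem |
|---|---|---|
| $W$ is empty | order $n^{-1/2}$ | 5 |
| $K_1\cap K_2$ is empty, $W$ is finite and nonempty | $n^{-(\gamma+o(1))/\log\log n}$ | 6 |
| Crossing compact curves, bounded densities | order $\log\log n/\log n$ | 6 |
| Crossing lines, densities at most $L$ | $(2.9038\ldots+o(1))L\sigma/\sqrt{\log n}$ | 3, 4 |

### 1.3 Estimation methods

**Algebraic fitting.** Adjusted least squares replaces monomials by Hermite polynomials. It is developed for quadrics in [11], for hypersurfaces in [16], and for two lines in [14]. Root-$n$ estimation of the equations of general algebraic sets is obtained in [8]. In [17], a fitted polynomial is used to segment a union of subspaces. These papers do not give rates for the proportion or the regret.

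**Nonparametric mixtures.** Identifiability and consistent clustering of separated components are studied in [1]. Chakraborty and Nguyen [7] prove identifiability for components on possibly intersecting affine subspaces and obtain rates in a parametric submodel. The closest result on rates is due to Aragam and Tai [2]. For two separated intervals of the real line, they show that accuracy $\epsilon$ in the component densities costs $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$ observations. In their setting $V_1=V_2=\mathbb C$, so the dependence on $W$ does not arise.

**Approximation and duality.** Polynomial approximation combined with moment matching comes from [12, 6], and Lemma 8 below is a multivariate form of a bound in [18]. Fourier estimators of the mass of an atom and their logarithmic rates appear in [5, 9]. The margin argument for plug-in rules follows [3]. Our contribution is the algebraic criterion, the reduction to the intersection points, and the resulting sharp risks.

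### 1.4 Notation

We write $\lambda_n=\log n/\log\log n$ and $e_\xi(x)=e^{\mathrm i\xi\cdot x}$. The standard normal density in any dimension is $\varphi$. The Hermite polynomials $H_\alpha$ are normalized by $\int H_\alpha^2\varphi=\alpha!$. For a polynomial $F$, $|F|_1$ is the sum of the moduli of its coefficients, and $\|F\|_K=\sup_K|F|$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

### 1.5 Outline

Section 2 defines the estimators, Section 3 states the minimax theorems, and Section 4 gives examples. All proofs are collected in Appendix A.

## 2 Estimators

In this section $\sigma=1$, which is achieved by rescaling. Define the linear adjustment $\mathcal H$ by $\mathcal Hx^\alpha=H_\alpha$ and $\mathcal He_\xi=e^{|\xi|^2/2}e_\xi$. Then
$$\langle F\rangle_n=\frac1n\sum_{i=1}^n\mathcal HF(z_i)$$
is an unbiased estimator of $\int F\,dG$.

We choose a function $F$ close to 1 on the first component and to 0 on the second, and estimate $f_F=(FG)*\varphi$. Note that
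$$\|f_F-f_1\|_1\le\delta(F):=\mathsf E\bigl|F(\zeta_1)-\mathbf 1\{\nu_1=1\}\bigr|,\qquad f_{2F-1}-D=2(f_F-f_1).\tag{1}$$
The *plug-in rule* assigns label 1 where the estimate $\hat f_{2F-1}$ is positive. Wherever it differs from the Bayes rule,
$$|D|\le|\hat f_{2F-1}-D|.\tag{2}$$

### 2.1 Adjusted polynomial estimator

For a real polynomial $F$ and $J=\lceil\log n\rceil$, put
$$\hat f_F(x)=\varphi(x)\sum_{|\alpha|\le J}\frac{H_\alpha(x)}{\alpha!}\,\langle \zeta^\alpha F(\zeta)\rangle_n .$$
Its integral $\langle F\rangle_n$ is the estimator of $p$.

**Proposition 1.** *Let $|\zeta_1|\le\rho$ and $\deg F\le m\le J$. For $n\ge n_0(d,\rho)$,*
$$\mathsf E\|\hat f_F-f_F\|_1\le|F|_1\,(2J)^{m/2}\,e^{C\sqrt J}\,n^{-1/2},\qquad C=C(d,\rho).$$

### 2.2 Adjusted band-limited estimator

Let $\ell_1$ and $\ell_2$ be $r$-dimensional affine subspaces of $\mathbb R^d$ with exactly one common point, which we take as the origin. Two crossing lines correspond to $r=1$. Write $\ell_j=\{U_jt:t\in\mathbb R^r\}$, where $U_j$ has orthonormal columns.

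The class $\mathcal G_r$ consists of the pairs for which $G_j$ is concentrated on $\ell_j$ and has a density $g_j(t)$, with
$$g_j\le L,\qquad \int|t|^8(g_1+g_2)\,dt\le B,\qquad p_0\le p\le1-p_0 .$$
Here $0<p_0<1/2$. We assume that some member of the class has $\sup g_j<L$ for both $j$ and eighth moment less than $B$.

Call $k$ a *kernel* if it is a real Schwartz function on $\mathbb R^r$, $k(0)=1$, and its Fourier transform is supported in the closed unit ball. Fix a kernel and $\eta\in(0,1)$, and put
$$T=(1-\eta)\sqrt{\log n},\qquad k_T(x)=k(TU_2^\top x),\qquad \Pi_j=U_jU_j^\top,\qquad A=\Pi_2\Pi_1 .$$
Then $\|A\|<1$. Using alternating projections, define
$$F(x)=1+\sum_{l\ge0}\bigl[k_T(A^l\Pi_2x)-k_T(A^{l+1}x)\bigr].\tag{3}$$
No frequency in (3) exceeds $T$, however small the angle between the subspaces. For $\Phi=F$ or $\Phi=2F-1$, put
$$\hat f_\Phi(x)=\mathbf 1\{|x|\le e^T\}\,(2\pi)^{-d}\int_{|\xi|\le\eta T}e^{-\mathrm i\xi\cdot x-|\xi|^2/2}\,\langle e_\xi\Phi\rangle_n\,d\xi .$$
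Here $\mathcal H$ is applied term by term under the Fourier integral of $k$.

**Proposition 2.** *We have $F=1$ on $\ell_1$ and $F(U_2t)=k(Tt)$. Moreover, $\mathsf E\|\hat f_\Phi-f_\Phi\|_1=O(e^{-T})$, uniformly over $\mathcal G_r$ and over subspaces with $\|A\|$ bounded away from 1.*

## 3 Minimax rates

Except in Theorem 4, the component sets and $\sigma$ are known. The lower bounds therefore hold all the more when they are unknown.

### 3.1 Crossing lines and subspaces

Let $c_r>0$ be the infimum of $\|k\|_1$ over all kernels. For $r=1$, this is the extremal problem of Hörmander and Bernhardsson [10]. The best constant in $|u(0)|\le\mathcal C\|u\|_1$ for entire functions of exponential type $\pi$ is $\mathcal C=0.5409288\ldots$. Hence $c_1/2=\pi/(2\mathcal C)=2.9038\ldots$.

**Theorem 3.** *For the class $\mathcal G_r$, as $n\to\infty$,*
$$R_n^{\rm p}\sim R_n^{\rm d}\sim\frac{c_rL}{2}\Bigl(\frac{\sigma^2}{\log n}\Bigr)^{r/2},\qquad
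R_n^{\rm s}\asymp\begin{cases}\log\log n/\log n,&r=1,\\ (\log n)^{-r},&r\ge2.\end{cases}$$

The factor $\log\log n$ comes from distributions whose Bayes boundary crosses itself.

Now let $d=2$ and $r=1$, and let $\theta$ consist of the two slopes, the two intercepts, and $\sigma^2$. Let $\Theta$ be a compact set on which $\sigma^2>0$ and the first slope is less than the second. The coordinate $t$ is the arc length from the intersection point, increasing with the abscissa.

**Theorem 4.** *There are $\hat p$, $\hat f_1$, and $\hat\nu$ that do not depend on $\theta$ and satisfy, uniformly over $\Theta\times\mathcal G_1$,*
$$\mathsf E|\hat p-p|\le\mathsf E\|\hat f_1-f_1\|_1\le\Bigl(\frac{c_1}2+o(1)\Bigr)\frac{L\sigma}{\sqrt{\log n}},\qquad \mathsf E\operatorname{Reg}(\hat\nu)\le C\,\frac{\log\log n}{\log n}.$$

### 3.2 Criterion for a polynomial rate

Return to the model of Section 1.2. Let $\mathcal G(K_1,K_2)$ be the class of all pairs with $G_j$ concentrated on $K_j$. If $K_1$ and $K_2$ intersect, then $p$ is not identifiable in this class.

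**Theorem 5.** *Let $K_1\cap K_2=\varnothing$, and consider the class $\mathcal G(K_1,K_2)$.*

1. *If $W=\varnothing$, then $R_n^{\rm p}\asymp n^{-1/2}$, and this rate is attained by an unbiased estimator. Both $R_n^{\rm d}$ and $R_n^{\rm s}$ are at most $n^{-1/2+o(1)}$.*
2. *If $W\ne\varnothing$, then for large $n$ each of the three risks lies between $n^{-C/\log\log n}$ and $n^{-c/\log\log n}$. In particular, none of them is $O(n^{-a})$ for any $a>0$.*

*Remark 2.* With more than two disjoint components, apply the theorem to a group of components and the union of the rest. The share of the group is estimable at a polynomial rate exactly when its complex closure misses the complex closure of the rest.

### 3.3 Sharp rates for curves

The extremal function of Siciak [15] for a compact set $S$ is
$$\Lambda_S(w)=\sup\Bigl\{\frac1m\log|Q(w)|:\ m\ge1,\ \deg Q\le m,\ \|Q\|_S\le1\Bigr\},\qquad w\in\mathbb C^d .$$
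For $W\neq\varnothing$, define
$$\gamma=\inf_{w\in W}\max\{\Lambda_{K_1}(w),\Lambda_{K_2}(w)\}.\tag{4}$$

**Theorem 6.** *Let $W$ be finite and nonempty.*

1. *If $K_1\cap K_2=\varnothing$, then $0<\gamma<\infty$, and for the class $\mathcal G(K_1,K_2)$,*
$$R_n^{\rm p}=e^{-(\gamma+o(1))\lambda_n},\qquad R_n^{\rm d}=e^{-(\gamma+o(1))\lambda_n}.$$
*If the convex hulls of $K_1$ and $K_2$ are disjoint, then also $R_n^{\rm s}=e^{-(2\gamma+o(1))\lambda_n}$.*
2. *Let $K_1$ and $K_2$ be one-dimensional, with total length greater than $1/L$. Suppose that some point is interior both to a regular analytic arc of $K_1$ and to one of $K_2$. For the class of pairs with arc-length densities at most $L$,*
$$R_n^{\rm p}\asymp R_n^{\rm d}\asymp\log\log n/\log n .$$

The set $W$ is finite for any two algebraic curves without a common component.

*Remark 3.* The emptiness of $W$ and the number $\gamma$ are affine invariant. So Theorem 5 and part 1 of Theorem 6 hold for every known nonsingular error covariance matrix, with the same $\gamma$. We do not determine the exact exponent when $W$ is infinite, nor that of $R_n^{\rm s}$ when the convex hulls overlap.

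## 4 Examples

**Two segments.** For segments on distinct parallel lines or on skew lines, $W$ is empty. Now let the disjoint segments $\{o_j+tv_j:|t|\le1\}$ lie on lines that cross at the parameter values $t_1$ and $t_2$. The extremal property of Chebyshev polynomials gives
$$\gamma=\operatorname{arcosh}\max(|t_1|,|t_2|).$$

**Two disjoint circles in the plane.** For concentric circles with center 0 and radii $\rho_1$ and $\rho_2$, an unbiased estimator of $p$ is
$$\frac{n^{-1}\sum_i|z_i|^2-2\sigma^2-\rho_2^2}{\rho_1^2-\rho_2^2}.$$
Nonconcentric circles meet at two imaginary points of their radical axis. On the complex circle $x^2+y^2=\rho^2$, the polynomials of degree at most $m$ are the Laurent polynomials of degree at most $m$ in $u=(x+\mathrm iy)/\rho$. Thus $\Lambda=\bigl|\log|u|\bigr|$, and
$$\gamma=\operatorname{arcosh}\max(a_1/\rho_1,\ a_2/\rho_2),$$
where $a_j$ is the distance from the $j$th center to the radical axis.

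**Two parabolic arcs over $[-1,1]$.** For $y=x^2$ and $y=x^2+1$, the rate for $p$ is $n^{-1/2}$. For $y=x^2$ and $y=2x^2+1$, the vertical gap is at least as large, yet no polynomial rate is possible, because the curves meet at $x=\pm\mathrm i$.

## A Proofs

We take $\sigma=1$ except in the proof of Theorem 4. The expansion $\varphi(x-\zeta)=\varphi(x)\sum_\alpha H_\alpha(x)\zeta^\alpha/\alpha!$ is used together with
$$\|u\|_1^2\le\int\frac{u^2}{\varphi}=\sum_\alpha\frac{b_\alpha^2}{\alpha!}\qquad\text{for}\quad u=\varphi\sum_\alpha\frac{b_\alpha H_\alpha}{\alpha!}.\tag{5}$$

### A.1 Auxiliary statements

**Lemma 7** (Le Cam's two-point bound). *Let two members of a class, marked $\pm$ and depending on $n$, satisfy $\chi^2:=\int(f^+-f^-)^2/f^-=o(1/n)$. Put $\bar D=(D^++D^-)/2$ and $\dot D=(D^+-D^-)/2$. Then*
$$R_n^{\rm p}\ge\bigl(\tfrac12-o(1)\bigr)|p^+-p^-|,\qquad R_n^{\rm s}\ge\bigl(\tfrac12-o(1)\bigr)\int\bigl(|\dot D|-|\bar D|\bigr)_+ .$$

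*Proof.* The $\chi^2$-divergence between the laws of the samples is $(1+\chi^2)^n-1\to0$, so their total variation distance tends to 0. It remains to bound from below the sum of the two losses of any fixed decision. For $p$, this sum is at least $|p^+-p^-|$. Where $D^+D^-<0$, a rule disagrees with one of the two Bayes rules and pays at least $\min(|D^+|,|D^-|)=|\dot D|-|\bar D|$. ∎

**Lemma 8.** *Let probability measures $G^\pm$ on a fixed ball have equal moments up to degree $m=\lceil(1+\eta)\lambda_n\rceil$, where $\eta>0$. Then $\chi^2=o(1/n)$.*

*Proof.* Move the common mean to the origin. The supports then lie in a fixed ball $|\zeta|\le\rho$, and Jensen's inequality gives $f^-\ge e^{-\rho^2/2}\varphi$. By (5),
$$\chi^2\le4e^{\rho^2/2}\sum_{l>m}\rho^{2l}/l!=n^{-1-\eta+o(1)}.\qquad∎$$

We use *Sadullaev's theorem* [13]: if $Y\subset\mathbb C^d$ is an irreducible algebraic set and a compact set $S\subset Y$ is not pluripolar in $Y$, then $\Lambda_S$ is locally bounded on $Y$.

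**Lemma 9.** *For $w\in V_j$, we have $\Lambda_{K_j}(w)<\infty$, and $|Q(w)|\le\|Q\|_{K_j}e^{m\Lambda_{K_j}(w)}$ whenever $\deg Q\le m$.*

*Proof.* Let $Y$ be an irreducible component of $V_j$ containing $w$. The semialgebraic set $K_j\cap Y$ is Zariski dense in $Y$, so its real dimension equals $\dim_{\mathbb C}Y$ [4, Section 2.8]. If this dimension is zero, then $w\in K_j$. Otherwise, $K_j$ contains a real analytic manifold of that dimension in the regular part of $Y$. Such a manifold is maximally totally real, hence not pluripolar, and Sadullaev's theorem applies. The inequality follows from the definition of $\Lambda$. ∎

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For a scalar $t$ and a standard normal $\varepsilon$, we have $H_b(t+\varepsilon)=\sum_l\binom blt^lH_{b-l}(\varepsilon)$. Therefore,
$$\mathsf EH_b(t+\varepsilon)^2=b!\sum_l\binom bl\frac{t^{2l}}{l!}\le b!\,e^{2|t|\sqrt b},\qquad \mathsf EH_\beta(z_1)^2\le\beta!\,e^{2\rho\sqrt{|\beta|}}.$$
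If $|\alpha|\le J$ and $|\beta|\le m$, then $(\alpha+\beta)!\le\alpha!\,(2J)^m$. By Minkowski's inequality,
$$\frac{\operatorname{Var}\langle\zeta^\alpha F\rangle_n}{\alpha!}\le\frac{|F|_1^2(2J)^me^{2\rho\sqrt{2J}}}{n}.$$
There are at most $(J+1)^d$ such $\alpha$. The omitted terms contribute to (5) at most
$$|F|_1^2\max(1,\rho)^{2m}\sum_{l>J}\rho^{2l}/l!\le|F|_1^2(2J)^m/n$$
for large $n$. Now apply (5) to $\hat f_F-f_F$. ∎

*Proof of Proposition 2.* On $\ell_1$ we have $\Pi_2x=Ax$, so every term of the series in (3) vanishes. On $\ell_2$ we have $\Pi_2x=x$, and the series telescopes to $k_T(x)-1$.

The $l$th term is an integral of differences $e_\omega-e_{\omega'}$ with $|\omega|,|\omega'|\le T\|A\|^l$, against a fixed integrable function. The gradient of $e^{|\omega|^2/2+\mathrm i\omega\cdot x}$ in $\omega$ has norm at most $(|\omega|+|x|)e^{|\omega|^2/2}$. Summing over $l$ gives, for $|\xi|\le\eta T$,
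$$|\mathcal H[e_\xi\Phi](x)|\le CT(T+|x|)\,e^{(1+\eta)^2T^2/2}.$$
This bound also justifies taking expectations term by term. Since $(1+\eta)^2T^2=(1-\eta^2)^2\log n$, the standard deviation of $\langle e_\xi\Phi\rangle_n$ is $O(n^{-c})$.

The function $\Phi$ is bounded on $\ell_1\cup\ell_2$ uniformly in $T$. So the frequencies $|\xi|>\eta T$ contribute $O(e^{-\eta^2T^2/4})$ to the Fourier inversion formula for $f_\Phi(x)$. The ball $|x|\le e^T$ thus contributes $O(e^{dT}n^{-c})$ to the mean $L^1$ error. Its complement contributes at most $C\,\mathsf P(|z_1|>e^T)=O(e^{-2T})$. ∎

### A.3 Proof of Theorem 3

Rescaling to $\sigma=1$ replaces $L$ by $L\sigma^r$. Put $s_j=U_j^\top x$, and let $y_j$ be the component of $x$ orthogonal to $\ell_j$. Then
$$f_j(x)=(g_j*\varphi)(s_j)\,\varphi(y_j)=\varphi(x)M_j(s_j),\qquad M_j(s)=\int e^{s\cdot t-|t|^2/2}g_j(t)\,dt.\tag{6}$$
If $x$ has density $\varphi$, then $(s_1,s_2)$ is a nondegenerate normal vector, because $\ell_1\cap\ell_2=\{0\}$.

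*Step 1: upper bound for $R_n^{\rm d}$.* With $F$ from (3), put
$$\hat f_1(x)=\hat f_F(x)-\frac L2\int k(Tt)\varphi(x-U_2t)\,dt .$$
By Proposition 2, up to a term of mean $L^1$ norm $O(e^{-T})$, the difference $\hat f_1-f_1$ equals
$$\int k(Tt)\bigl(g_2(t)-L/2\bigr)\varphi(x-U_2t)\,dt .$$
This has $L^1$ norm at most $\frac L2\|k\|_1T^{-r}$. Take $\|k\|_1$ close to $c_r$ and $\eta$ close to 0.

*Step 2: lower bound for $R_n^{\rm p}$.* By the Hahn–Banach theorem, there is a real function $\psi$ with $|\psi|\le1$ such that $\int\psi u=c_ru(0)$ for every Schwartz function $u$ with spectrum in the unit ball. Fix an even kernel $k$ with $0\le k\le1$. For instance, square the characteristic function of a smooth even density supported in $|\omega|\le1/2$. For $\eta<1/2$, now put
$$T=\frac{\sqrt{\log n}}{1-2\eta},\qquad v(t)=k(\eta Tt),\qquad h(t)=\frac L2\psi(Tt)v(t),\qquad a=\frac L2c_rT^{-r}.$$
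The choice of $\psi$ gives
$$\int h(t)e^{\mathrm i\omega\cdot t}dt=a\qquad\text{for }|\omega|\le(1-\eta)T.\tag{7}$$

Take the member of $\mathcal G_r$ that satisfies the density and moment bounds strictly. Symmetrize it in the label and in $t\mapsto-t$, and mix it with a small amount of a density proportional to $(1+|t|)^{-r-9}$. We obtain a member with $g_1=g_2=g$, where $g$ is even, $g\ge c(1+|t|)^{-r-9}$, and both bounds remain strict. Define
$$\bar g=b(1-v)g+\frac L2v,\qquad g_1^\pm=\bar g\pm h,\qquad g_2^\pm=\bar g\mp h,$$
where $b\to1$ is chosen so that $\int\bar g=1/2$. For large $n$, both pairs belong to $\mathcal G_r$, and $p^\pm=1/2\pm a$. Also $g_j^\pm\ge g/4$ for $|t|\ge1$, whence $(g_j^\pm*\varphi)(s)\ge c(1+|s|)^{-r-9}$.

Let $\Delta=h*\varphi-a\varphi$ on $\mathbb R^r$. Since $\varphi(s_1)\varphi(y_1)=\varphi(s_2)\varphi(y_2)$,
$$f^+-f^-=2\Delta(s_1)\varphi(y_1)-2\Delta(s_2)\varphi(y_2).$$
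Using $f^-\ge f_j^-$ for the $j$th term, we get $\chi^2\le C\int\Delta(s)^2(1+|s|)^{r+9}ds$.

By (7), the Fourier transform of $\Delta$ vanishes for $|\omega|\le(1-\eta)T$. Each of its derivatives is bounded by a polynomial times $e^{-|\omega|^2/2}$, uniformly in $T\ge1$. Plancherel's theorem yields
$$\chi^2\le CT^Ce^{-(1-\eta)^2T^2}=o(1/n).$$
By Lemma 7, $R_n^{\rm p}\ge(1-o(1))a$. Letting $\eta\to0$ and recalling that $R_n^{\rm p}\le R_n^{\rm d}$ proves the first assertion.

*Step 3: lower bound for $R_n^{\rm s}$.* Use the same two pairs. Fourier inversion gives $\sup|\Delta|=O(n^{-1/2})$. Hence, for $|s_1|,|s_2|\le1$ and large $n$,
$$\dot D(x)=\varphi(x)\Bigl(2a+\frac{\Delta(s_1)}{\varphi(s_1)}+\frac{\Delta(s_2)}{\varphi(s_2)}\Bigr)\ge a\varphi(x).$$
Also $\bar D=\varphi(x)(M(s_1)-M(s_2))$, where $M$ is defined by (6) with $\bar g$. Lemma 7 gives
$$R_n^{\rm s}\ge ca\cdot\operatorname{vol}\{|s_1|,|s_2|\le1:\ |M(s_1)-M(s_2)|\le a/2\}.$$
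On the unit ball, $M$ and its second derivatives are bounded uniformly in $n$. Divide the range of $M$ into $O(1/a)$ intervals of length $a/2$. The volume above is at least the sum of the squared volumes of their preimages, which is at least $ca$ by the Cauchy–Schwarz inequality. This is the required bound for $r\ge2$.

For $r=1$, the function $M$ is even, so $|M(s_1)-M(s_2)|\le C|s_1^2-s_2^2|$. The volume is then at least $ca\log(1/a)$, as required.

*Step 4: a volume bound.* Suppose that the Hessians of $M_1$ and $M_2$ are at least $\kappa\mathbf I$ on two unit cubes. We claim that, within the product of the cubes,
$$\operatorname{vol}\{|M_1(s_1)-M_2(s_2)|\le\kappa u\}\le\begin{cases}Cu\log(e+1/u),&r=1,\\Cu,&r\ge2.\end{cases}\tag{8}$$

For $r\ge2$, fix all variables except two coordinates of $s_1$. Use polar coordinates centered at the minimum point of $M_1$ on the resulting square. The radial derivative at radius $\rho$ is at least $\kappa\rho$. So the preimage of an interval of length $2\kappa u$ has area at most $4\pi u$.

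For $r=1$, let $\rho_j$ be the distance from $s_j$ to the minimum point of $M_j$ on its interval, so that $|M_j'|\ge\kappa\rho_j$. For fixed $s_2$, the admissible $s_1$ with $\rho_1\ge\rho_2$ have measure at most $\min(1,4u/\rho_2)$. Integrate over $s_2$ and add the symmetric case. This proves (8).

*Step 5: upper bound for $R_n^{\rm s}$.* Use the plug-in rule, with $T$ as in Section 2.2. We have
$$f_{2F-1}(x)-D(x)=2\int k(Tt)g_2(t)\varphi(x-U_2t)\,dt .$$
The part of this integral over $|t|\le1$ is at most $\beta(x)=CT^{-r}e^{|s_2|}\varphi(x)$ in modulus. The remaining part has $L^1$ norm $o(T^{-2r})$, since $k$ is a Schwartz function. By Proposition 2, $|\hat f_{2F-1}-D|\le\beta+Z$, where $Z\ge0$ and $\mathsf E\|Z\|_1=o(T^{-2r})$. By (2),
$$\operatorname{Reg}(\hat\nu)\le\int_{\{|D|\le2\beta\}}2\beta\,dx+2\|Z\|_1.\tag{9}$$

The constraints of $\mathcal G_r$ imply that, for each unit vector $\omega$, the density $g_j$ gives mass at least $p_0/2$ to $\{|t|\le C,\ |\omega\cdot t|\ge c\}$. So the Hessian of $M_j$ is at least $ce^{-C|s|}\mathbf I$.

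Divide the space of $(s_1,s_2)$ into unit cubes. On a cube at distance $R$ from the origin, apply (8) with $u=Ce^{CR}T^{-r}$. The contribution of this cube to the integral in (9) is at most $Ce^{CR-cR^2}T^{-2r}$, with an additional factor $\log T$ if $r=1$. Summation over the cubes completes the proof. ∎

### A.4 Proof of Theorem 4

From half of the sample, compute the ALS2 estimator of $\sigma^2$ and the "ignore-$\widehat F$" estimator of the lines [14, Sections 1.3 and 2.1]. Let $\hat\theta$ be a nearest point of $\Theta$, or a fixed point of $\Theta$ if the computation fails. We first show that, uniformly,
$$\mathsf E|\hat\theta-\theta|^2\le C/n.\tag{10}$$

The ALS2 variance estimate is the unique nonnegative root of $\lambda_{\min}\Psi(v,\bar m)=0$. Here $\Psi$ is a symmetric $6\times6$ matrix, polynomial in $v$ and in the vector $\bar m$ of sample moments of degree at most 4. Near the true conic, the estimated lines are smooth functions of the null vector.

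At $(\sigma^2,\mathsf E\bar m)$, the matrix is positive semidefinite of rank 5, because only one conic contains the support of $G$. Its least eigenvalue has a negative derivative in $v$ [14, Proposition 1]. By the implicit function theorem, the estimator is a Lipschitz function of $\bar m$ near $\mathsf E\bar m$, with value $\theta$ at $\mathsf E\bar m$.

The set $\Theta\times\mathcal G_1$ is compact under weak convergence, and $\mathsf E\bar m$ is continuous on it. So the neighborhood size and the Lipschitz constant can be chosen uniformly. As $\Theta$ is bounded, $|\hat\theta-\theta|\le C|\bar m-\mathsf E\bar m|$ for all samples. The eighth moment bound gives (10).

Apply the procedures of Steps 1 and 5 to $n'=\lfloor n^{1-\eta}\rfloor$ other observations, as if $\hat\theta$ were the true parameter. Their risk bounds are uniform over $\Theta$. Replace $\hat f_1$ by 0 when $\|\hat f_1\|_1>2$, which makes the loss bounded without increasing it, and put $\hat p=\int\hat f_1$.

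Condition on $\hat\theta$, and compare the models with parameters $\theta$ and $\hat\theta$ and the same $g_1,g_2$. Given the label and $t$, an observation is normal in both models. Hence the Kullback–Leibler divergence between the two laws of $(\nu_1,z_1)$ is at most $C|\hat\theta-\theta|^2$.

By Pinsker's inequality, the densities $f_j$ in $L^1$, and the regret of any rule, differ by $O(|\hat\theta-\theta|)$. The laws of the $n'$ observations differ by $O(\sqrt{n'}\,|\hat\theta-\theta|)$ in total variation. By (10), the additional risk is $O(n^{-\eta/2})$, and $\mathsf E\hat\sigma=\sigma+o(1)$. Finally, $\log n'\sim(1-\eta)\log n$. Let $\eta\to0$ and $\|k\|_1\to c_1$ sufficiently slowly for $\hat f_1$, and keep them fixed for $\hat\nu$. ∎

### A.5 Proof of Theorem 5

*Part 1.* By Hilbert's Nullstellensatz, $1=P_1+P_2$ with $P_j\in I_j$. The real part $F$ of $P_2$ equals 1 on $K_1$ and 0 on $K_2$. Then $\langle F\rangle_n$ is unbiased for $p$ and has variance $O(1/n)$. The lower bound $cn^{-1/2}$ holds even if the labels are observed. The other two bounds follow from Proposition 1, (1), and (2).

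*Part 2, upper bounds.* Suppose that real polynomials $F_m$ satisfy $\deg F_m\le m$ and $|F_m|_1\le C^m$. For $m=\lfloor(1-\eta)\lambda_n\rfloor$, the bound in Proposition 1 is $n^{-\eta/2+o(1)}$. Therefore, with the supremum taken over the class,
$$\max(R_n^{\rm p},R_n^{\rm d},R_n^{\rm s})\le2\sup\delta(F_m)+n^{-\eta/2+o(1)}.\tag{11}$$
By the Weierstrass theorem, some real polynomial $q$ satisfies $\|q-\mathbf 1_{K_1}\|_K\le1/8$. The polynomial
$$\sum_{l=s}^{2s-1}\binom{2s-1}lq^l(1-q)^{2s-1-l}$$
differs from $\mathbf 1_{K_1}$ on $K$ by at most $(9/16)^s$. Its degree is $O(s)$, and its coefficient norm is at most $C^s$. Now (11) gives the upper bounds.

*Part 2, lower bounds.* Let $m=\lceil(1+\eta)\lambda_n\rceil$ and $E_m=\inf\|F-\mathbf 1_{K_1}\|_K$, where $F$ ranges over real polynomials of degree at most $m$. For $w\in W$, we have $1\le|F(w)-1|+|F(w)|$. By Lemma 9, the number $\gamma$ in (4) is finite, and
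$$E_m\ge\tfrac12e^{-\gamma m}.\tag{12}$$

By duality, there is a signed measure $\mu=\mu^+-\mu^-$ on $K$ of total variation 1 that annihilates these polynomials and has $\mu(K_1)=E_m$. Both $\mu^\pm$ have mass $1/2$. Fix points $v_j\in K_j$. For $\tau,u\in[0,1]$, put
$$G^\pm=(1-\tau)\bigl(u\delta_{v_1}+(1-u)\delta_{v_2}\bigr)+2\tau\mu^\pm,$$
and let $G_j^\pm$ be the restrictions to $K_j$. Lemmas 7 and 8 apply. The choice $\tau=1$ gives
$$R_n^{\rm d}\ge R_n^{\rm p}\ge(1-o(1))E_m.\tag{13}$$

For the regret, put $\phi_j(x)=\varphi(x-v_j)$ and $S=\mathbf 1_{K_1}-\mathbf 1_{K_2}$. Then
$$\dot D=\tau(S\mu)*\varphi,\qquad \bar D=(1-\tau)\bigl(u\phi_1-(1-u)\phi_2\bigr)+\tau(S|\mu|)*\varphi .$$
Let $R=m^{2/3}$. For $|x|\le R$ and $\zeta,\zeta'\in K$, we have $\varphi(x-\zeta)\le e^{C_0R}\varphi(x-\zeta')$ with a constant $C_0$. Take $\tau=e^{-C_0R}/4$. On this ball, both $\dot D$ and the last term of $\bar D$ are at most $\min(\phi_1,\phi_2)/4$ in modulus.

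As $u$ runs over $[0,1]$, the value $\bar D(x)$ therefore covers $[-|\dot D(x)|,|\dot D(x)|]$, with slope at most $\phi_1+\phi_2$. By the Cauchy–Schwarz inequality,
$$\int_0^1\!\!\int\bigl(|\dot D|-|\bar D|\bigr)_+dx\,du\ge\int_{|x|\le R}\frac{\dot D^2}{\phi_1+\phi_2}\ge\frac12\Bigl(\int_{|x|\le R}|\dot D|\Bigr)^2 .$$
Here $\int\dot D=2\tau E_m$, whereas $\int_{|x|>R}|\dot D|\le C\tau e^{-cm^{4/3}}=o(\tau E_m)$ by (12). Choosing a suitable $u$ in Lemma 7, we obtain
$$R_n^{\rm s}\ge c\tau^2E_m^2\ge e^{-(2\gamma+o(1))m}.\tag{14}$$
Relations (12)–(14) prove the lower bounds. ∎

### A.6 Proof of Theorem 6

Let $\mathfrak m_w$ be the ideal of polynomials that vanish at $w$. By the Nullstellensatz, there is $N$ such that $\prod_{w\in W}\mathfrak m_w^N\subset I_1+I_2$.

**Lemma 10.** *For each $w\in W$, choose $j(w)\in\{1,2\}$ and a polynomial $Q_w$ with $Q_w-1\in\mathfrak m_w^N$, $\deg Q_w\le m$, and $|Q_w|_1\le C^m$. Then there is a real polynomial $F$ with $\deg F\le m+C'$, $|F|_1\le(C')^m$, and*
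$$|F-1|\le C'\sum_{j(w)=1}|Q_w|\ \text{ on }K_1,\qquad |F|\le C'\sum_{j(w)=2}|Q_w|\ \text{ on }K_2,$$
*where $C'$ does not depend on $m$.*

*Proof.* The Chinese remainder theorem gives polynomials $\pi_w\in\prod_{w'\ne w}\mathfrak m_{w'}^N$ with $\pi_w-1\in\mathfrak m_w^N$. The finitely many polynomials $1-\sum_w\pi_w$ and $\pi_w(x)(x-w)^\beta$, $|\beta|=N$, lie in $I_1+I_2$. Fix a decomposition of each of them into an element of $I_1$ and an element of $I_2$.

Taylor expansion at $w$ gives $1-Q_w=\sum_{|\beta|=N}(x-w)^\beta Q_{w,\beta}$, where $\deg Q_{w,\beta}\le m$ and $|Q_{w,\beta}|_1\le C_1^m$. Substituting the fixed decompositions, we obtain
$$1=\sum_w\pi_wQ_w+P_1+P_2,\qquad P_j\in I_j,$$
with $\deg P_j\le m+C_2$ and $|P_j|_1\le C_2^m$. Take for $F$ the real part of $P_2+\sum_{j(w)=2}\pi_wQ_w$. ∎

Suppose that $0<t<\Lambda_{K_j}(w)$. Then, for some $l$, there is a polynomial $q$ of degree at most $l$ with $q(w)=1$ and $\|q\|_{K_j}\le e^{-lt}$. Put
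$$Q_w=q^s\sum_{b=0}^{N-1}\binom{s+b-1}{b}(1-q)^b,\qquad s=\lfloor m/l\rfloor-N.\tag{15}$$
The sum is the Taylor polynomial of $q^{-s}$ in powers of $1-q$, so $Q_w-1$ is divisible by $(1-q)^N$. For large $m$, this $Q_w$ satisfies the conditions of Lemma 10, and $\|Q_w\|_{K_j}\le Cm^Ne^{-mt}$.

Compact subsets of $\mathbb R^d$ are polynomially convex. Hence $\Lambda_{K_j}(w)>0$ whenever $w\notin K_j$.

*Part 1.* The last remark and Lemma 9 give $0<\gamma<\infty$. The lower bounds follow from (12)–(14) as $\eta\to0$.

Fix $0<t<\gamma$. For each $w$, choose $j(w)$ with $\Lambda_{K_{j(w)}}(w)>t$ and use (15). Lemma 10 gives polynomials $F_m$ that are admissible in (11) and satisfy
$$\delta_m:=\|F_m-\mathbf 1_{K_1}\|_K\le Cm^Ne^{-mt}.$$
Letting $t\to\gamma$ and $\eta\to0$ in (11) proves the formulas for $R_n^{\rm p}$ and $R_n^{\rm d}$.

Suppose that the convex hulls are disjoint. Then some unit vector $v$ satisfies $v\cdot(\zeta-\zeta')\ge c$ for all $\zeta\in K_1$ and $\zeta'\in K_2$. We have $|f_{2F_m-1}-D|\le2\delta_mf$ pointwise. By (2), the regret of the plug-in rule is at most
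$$4\delta_m\,\mathsf P\bigl(|D(z_1)|\le4\delta_mf(z_1)\bigr)+2\|\hat f_{2F_m-1}-f_{2F_m-1}\|_1 .$$
If $p\in\{0,1\}$, the probability vanishes for large $m$. Otherwise, the derivative of $\log(f_1/f_2)$ along $v$ is a difference of conditional means of $v\cdot\zeta_1$ on $K_1$ and on $K_2$, so it is at least $c$.

The set $\{|D|\le4\delta_mf\}$ thus meets every line parallel to $v$ in an interval of length $O(\delta_m)$. Conditioning on everything except $v\cdot\varepsilon_1$ shows that its probability is $O(\delta_m)$. Hence $R_n^{\rm s}\le C\delta_m^2+n^{-\eta/2+o(1)}$, which matches (14).

*Part 2, upper bound.* For $w\in W\setminus(K_1\cap K_2)$, use (15) with a set $K_j$ that does not contain $w$. For $w\in K_1\cap K_2$, let $\mathsf T_l$ be the Chebyshev polynomial of the largest odd degree $l\le m/(2N)$, and put
$$q(x)=\Bigl(\frac{\mathsf T_l(s)}{ls}\Bigr)^2,\qquad s=\frac{|x-w|}{\operatorname{diam}K},\qquad Q_w=1-(1-q)^N .$$
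Then $q$ is a polynomial in $x$, $q(w)=1$, and $0\le q\le\min(1,(ls)^{-2})$ on $K$. So $Q_w$ satisfies the conditions of Lemma 10 with either choice of $j(w)$, and $0\le Q_w\le Nq$ on $K$.

Each $K_j$ is a finite union of points and of arcs on which all coordinates are monotone. Its length inside any ball of radius $\rho$ is therefore $O(\rho)$, and $\int_{K_j}q=O(1/m)$. Lemma 10 gives $\delta(F_m)=O(1/m)$ uniformly over the class, and (11) gives the upper bound.

*Part 2, lower bound.* Let $w_0$ be the common point of the two arcs. Parameterize a piece of the arc in $K_j$ by a regular injective map $\Gamma:[-1,1]\to K_j$ with $\Gamma(0)=w_0$. If the piece is short enough, $\Gamma$ extends holomorphically to a neighborhood of the disc $|t|\le2$. The image of the disc lies in an irreducible algebraic curve.

Let $\deg Q\le m$ and $u=Q\circ\Gamma$. The norms below refer to $[-1,1]$. By Sadullaev's theorem, $|u|\le e^{Cm}\|u\|_\infty$ on the disc. Hence a Taylor polynomial $P$ of $u$ of degree $l=O(m)$ satisfies $\|u-P\|_\infty\le2^{-m}\|u\|_\infty$.

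The inequalities of Markov and Bernstein, applied to an antiderivative of $P$, give
$$\|P\|_\infty\le(l+1)^2\|P\|_1,\qquad |P(0)|\le(l+1)\|P\|_1 .$$
For large $m$, the first implies $\|u\|_\infty\le Cm^2\|u\|_1$. The second then implies $|Q(w_0)|\le Cm\|u\|_1$.

By the Hahn–Banach theorem, there is a real function $h_j$ on $K_j$ with $|h_j|\le Cm$ such that
$$\int_{K_j}Qh_j=Q(w_0)\qquad\text{whenever }\deg Q\le m,$$
where the integral is taken with respect to arc length. Let $g_0<L$ be the reciprocal of the total length of $K_1$ and $K_2$. For a small constant $c$, the densities
$$g_1^\pm=g_0\pm ch_1/m,\qquad g_2^\pm=g_0\mp ch_2/m$$
belong to the class. The measures $G^\pm$ have equal moments up to degree $m$, and $p^+-p^-=2c/m$. Lemmas 7 and 8 with $m=\lceil2\lambda_n\rceil$ give $R_n^{\rm p}\ge c/\lambda_n$. ∎

## References

1. Aragam, B., Dan, C., Xing, E.P., Ravikumar, P.: Identifiability of nonparametric mixture models and Bayes optimal clustering. Ann. Statist. **48** (2020)
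2. Aragam, B., Tai, W.M.: Tight bounds on the hardness of learning simple nonparametric mixtures. COLT (2023). arXiv:2203.15150
3. Audibert, J.-Y., Tsybakov, A.B.: Fast learning rates for plug-in classifiers. Ann. Statist. **35** (2007)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
5. Cai, T.T., Jin, J.: Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. Ann. Statist. **38** (2010)
6. Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. **39** (2011)
7. Chakraborty, S., Nguyen, X.: Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236 (2026)
8. González-Sanz, A., Mordant, G., Samperio, Á., Sen, B.: Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976 (2025)
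9. Gugushvili, S., van Es, B., Spreij, P.: Deconvolution for an atomic distribution: rates of convergence. J. Nonparametr. Stat. **23** (2011)
10. Hörmander, L., Bernhardsson, B.: An extension of Bohr's inequality. In: Boundary Value Problems for Partial Differential Equations and Applications. Masson (1993)
11. Kukush, A., Markovsky, I., Van Huffel, S.: Consistent estimation in an implicit quadratic measurement error model. Comput. Statist. Data Anal. **47** (2004)
12. Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields **113** (1999)
13. Sadullaev, A.: An estimate for polynomials on analytic sets. Math. USSR Izv. **20** (1983)
14. Shklyar, S.: Equivariant adjusted least squares estimator in two-line fitting model. Mod. Stoch. Theory Appl. **3**(1), 19–45 (2016)
15. Siciak, J.: On some extremal functions and their applications in the theory of analytic functions of several complex variables. Trans. Amer. Math. Soc. **105** (1962)
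16. Usevich, K., Markovsky, I.: Adjusted least squares fitting of algebraic hypersurfaces. Linear Algebra Appl. **502** (2016)
17. Vidal, R., Ma, Y., Sastry, S.: Generalized principal component analysis (GPCA). IEEE Trans. Pattern Anal. Mach. Intell. **27** (2005)
18. Wu, Y., Yang, P.: Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. **48** (2020)
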